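# Finite-sample confidence intervals for empirical convergence rates of randomised quasi-Monte Carlo, without fourth moments

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence exponent of a randomised quasi-Monte Carlo rule is commonly measured as a log slope fitted to $R$ independent randomisations. Case showed that bootstrap and jackknife intervals for this slope are asymptotically valid, given a fixed window, finite fourth moments and a positive limiting variance. We construct an interval around the same estimate whose coverage is at least nominal for every $R$, every window and any dependence between sample sizes. It needs one of two conditions on the marginal errors. The first is a common shape, with no restriction on the tails beyond a finite variance. The second is a tail bound that allows different shapes and infinite fourth moments. Under finite fourth moments alone, the interval is asymptotically valid, even if the limiting variance is zero, and to first order it is no longer than the normal interval. For tail index $q\in(2,4)$ its length has the optimal order $R^{2/q-1}$. No moment condition of order below four can replace our conditions without losing the $R^{-1/2}$ rate for bounded errors. The results include paired differences of slopes.

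## 1 Introduction

Randomised quasi-Monte Carlo rules are often applied to integrands, such as option payoffs, for which error bounds say little at the sample sizes in use. The rate is then measured. One runs $R$ independent randomisations over a window $\mathcal W$ of sample sizes and regresses the log standard deviation on the log sample size. The fitted slope $\hat\beta$ estimates the corresponding slope $\beta_{\mathcal W}$ of the true root mean square error.

Case [3, Proposition 1] proved that, for a fixed window and centred errors with positive variances and finite fourth moments,
$$
\sqrt R\,(\hat\beta-\beta_{\mathcal W})\ \xrightarrow{d}\ \mathcal N(0,v_{\mathcal W}),\tag{1}
$$
and that the same holds for the difference of two slopes. When $v_{\mathcal W}>0$, the percentile, basic, BCa and jackknife-$t$ intervals are then valid as $R\to\infty$. Three situations remain open: a given finite $R$, a zero limiting variance, and an infinite fourth moment. The last occurs in a calibration family of [3], on which the four nominal $95\%$ intervals cover between $74.5\%$ and $93.0\%$ at $R=512$.

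This paper treats all three with one construction. Its contributions are:

- An interval with at least nominal coverage for every $R$ and every window, under a shape condition or a tail condition (Theorem 1, Section 3.2). The shape condition holds for all the calibration families of [3] and for all their differences.
- A closed-form bound on this interval, consisting of the normal half-width and an observable remainder (Proposition 2, Section 3.3).
- Asymptotic validity and the normal half-width under the hypotheses of (1) alone, together with validity for heavy tails when the tail constant is unknown (Theorem 3, Section 3.4).
- Proofs that the four earlier intervals have no finite-sample guarantee, that moments of order below four are insufficient, and that the length for heavy tails has the optimal order (Proposition 4, Section 4).

### 1.1 Related work

*Intervals in randomised quasi-Monte Carlo.* L'Ecuyer, Nakayama, Owen and Tuffin [10] compare intervals for the value of an integral. Owen [14] surveys later work, including examples in which the kurtosis of the error diverges with the sample size. The target $\beta_{\mathcal W}$ and its estimator are taken from [3], which is the only study of coverage for a fitted exponent that we know.

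*Finite-sample intervals with the normal length.* Bahadur and Savage [1] showed that a useful finite-sample interval for a mean requires a restriction on the tails. For bounded variables, exact coverage is compatible with the asymptotic normal length [11, 12, 19]. Derumigny, Girard and Guyonvarch [4] obtain both properties under a known kurtosis bound. Ramdas and Martinez-Taboada [17] obtain them under a known bound on any moment of order above two. Our summands are squared errors, so these two results would need bounds on error moments of order eight and of order above four, respectively. Here the summands may have infinite variance, and under the shape condition no bound is supplied.

*Means with heavy tails.* Subsampling [18] and the empirical likelihood of Peng [16] give asymptotic intervals for regularly varying tails. Müller [13] corrects the $t$-test through the extreme order statistics. Hammouda, Minsker and Ndaoud [7] give finite-sample intervals with fewer than two moments, with lengths that are optimal on their classes up to constant factors. These works concern a single mean. We also use a cancellation between sample sizes that has no counterpart for a single mean.

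*Tools.* Setting aside part of the error probability for nuisance parameters follows Berger and Boos [2]. Lemma A.1, for bounded variables, rests on the leave-one-out betting test that appears in [9]. We prove the form we need and claim no novelty for it. Lemma A.2 makes the passage to unbounded variables.

### 1.2 Notation

The index $r\le R$ labels randomisations and $\ell\le L$ labels sample sizes. For a vector indexed by $r$, a bar denotes its average and $\|\cdot\|$ its Euclidean norm. Squares and shifts of vectors are taken componentwise. We write $\bar\Phi=1-\Phi$ for the normal tail and $\mathbb E[X;A]$ for $\mathbb E[X\mathbf 1_A]$. The nominal coverage is $1-\gamma$, with $0<\gamma<1$.

## 2 The slope and the error distribution

### 2.1 Slopes and their differences

Let $\hat\alpha_{r\ell}$ be the estimate from randomisation $r$ at the $\ell$-th sample size, and let $\alpha_\ell$ be the integral it estimates. Throughout, the $R$ error vectors are independent copies of $(e_1,\dots,e_L)$, with
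$$
\mathbb E e_\ell=0,\qquad 0<\sigma_\ell^2=\mathbb Ee_\ell^2<\infty .
$$
The dependence between $e_1,\dots,e_L$ is arbitrary. Put $\xi_\ell=e_\ell/\sigma_\ell$, and let $s_\ell^2$ be the sample variance of $\hat\alpha_{1\ell},\dots,\hat\alpha_{R\ell}$. Then
$$
\beta_{\mathcal W}=\sum_\ell w_\ell\log\sigma_\ell,\qquad \hat\beta=\sum_\ell w_\ell\log s_\ell,
$$
where $w_\ell=(x_\ell-\bar x)/\sum_k(x_k-\bar x)^2$ and $x_\ell$ is the logarithm of the sample size $n_\ell$.

To compare two rules, paired or independent, we join their error vectors into one and use the weights $(-w,w)$. The number $L$ then counts the components of both. In either case the weights sum to zero, and the variance in (1) is $v_{\mathcal W}=\operatorname{Var}(\tfrac12\sum_\ell w_\ell\xi_\ell^2)$. Section 3 covers both cases.

We normalise the weights by
$$
W=\tfrac14\sum_\ell|w_\ell|,\qquad a_\ell=\frac{w_\ell}{2W}.
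$$
The positive $a_\ell$ sum to $1$ and the negative ones to $-1$. Hence
$$
\Bigl|\sum_\ell a_\ell y_\ell\Bigr|\le t\qquad\text{whenever all }y_\ell\in[0,t].\tag{2}
$$

### 2.2 Two conditions

The interval has two parameters, $K\ge0$ and $t_0\ge1$. Either of the following conditions gives finite-sample coverage.

**(S) Common shape.** The indices split into groups such that, within each group, the $\xi_\ell$ have the same distribution and the weights sum to zero.

**(T) Tail bound.** $K\ge1$, and for all $\ell$ and all $t\ge t_0$,
$$
\mathbb E(\xi_\ell^2-t)^+\le Kt\,\{\mathbb P(\xi_\ell^2>t)+R^{-1}\}.
$$

Condition (S) holds when the error of each rule changes with the sample size only by a scale factor. The factor need not follow a power law, and two compared rules may have different shapes. The Gaussian family of [3] satisfies (S). So does its shifted-grid family for every $p>1/2$, where the error is $n^{-p}$ times a variable whose distribution does not depend on $n$. For $1/2<p<3/4$ that variable has tail index $1/(1-p)<4$.

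Condition (T) allows the shape to change. It holds for all $R$ and $t_0$ if $K\ge1$ and the mean excess is bounded as follows:
$$
\mathbb E(\xi_\ell^2-t)^+\le Kt\,\mathbb P(\xi_\ell^2>t)\qquad\text{for all }\ell\text{ and }t\ge1.\tag{M$_K$}
$$
Gaussian errors satisfy $(\mathrm M_2)$. Bounded errors satisfy $(\mathrm M_K)$ for some $K$. By Karamata's theorem, so do errors for which each $\mathbb P(|e_\ell|>t)$ is regularly varying with index $-q_\ell<-2$. The indices may differ, and no joint regular variation is needed.

A known moment bound also implies (T). If $\mathbb E|\xi_\ell|^q\le B$ for some $q>2$, then $\mathbb E(\xi_\ell^2-t)^+\le Bt^{1-q/2}$. Thus (T) holds with $K=1$ and $t_0=(BR)^{2/q}$, which is $o(\sqrt R)$ when $q>4$.

## 3 The interval

### 3.1 Construction

Define
$$
\lambda=\log\frac{16L\sqrt R}{\gamma},\qquad 
\delta(t)=\frac\gamma4\min\Bigl\{1,\frac t{\sqrt R}\Bigr\},\qquad 
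z(t)=\bar\Phi^{-1}\Bigl(\frac\gamma2-\delta(t)\Bigr),
$$
$$
c_K(z,\delta)=\frac{z^2}2+z+3+2(1+K)\Bigl(1+\log\frac1\delta\Bigr).
$$
A *candidate* consists of centres $\mu_\ell\in\mathbb R$ and scales $\tau_\ell>0$. Its slope is $\sum_\ell w_\ell\log\tau_\ell$. For a candidate put
$$
u_{r\ell}=\frac{\hat\alpha_{r\ell}-\mu_\ell}{\tau_\ell},\qquad 
Z_r=\sum_\ell a_\ell u_{r\ell}^2,\qquad 
M_\ell=\max\{t_0,\max_ru_{r\ell}^2\},\qquad M=\max_\ell M_\ell .
$$
The candidate is *accepted* if
$$
\Bigl|\sum_ru_{r\ell}\Bigr|\le2\sqrt\lambda\,\|u_\ell\|+9K\lambda\sqrt{M_\ell}\qquad\text{for all }\ell,\tag{3}
$$
$$
\Bigl|\sum_r(u_{r\ell}^2-1)\Bigr|\le2\sqrt\lambda\,\|u_\ell^2-1\|+9K\lambda M_\ell\qquad\text{for all }\ell,\tag{4}
$$
$$
\Bigl|\sum_rZ_r\Bigr|\le z(M)\,\|Z\|+c_K\bigl(z(M),\delta(M)\bigr)\,M.\tag{5}
$$
Let $I_K$ be the smallest closed interval containing the slopes of all accepted candidates. If some $s_\ell$ is zero, this interval and all its variants below are taken to be $\mathbb R$.

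The interval grows with $K$. It contains $\hat\beta$, because the sample means and the scales $\tau_\ell^2=(R-1)s_\ell^2/R$ make every left side zero. Tests (3) and (4) locate the centres and scales roughly, and (5) determines the length to first order.

### 3.2 Coverage for every number of randomisations

**Theorem 1** (proof in Appendix B). *Let $R\ge2$, $L\ge2$, $K\ge0$ and $t_0\ge1$. If (S) or (T) holds, then*
$$
\mathbb P(\beta_{\mathcal W}\in I_K)\ge1-\gamma .
$$

Under (S) one may take $K=0$ and $t_0=1$, so nothing about the common distribution has to be known. This does not contradict [1]. The sample may miss almost all of every variance $\sigma_\ell^2$. However, the standardised squared errors truncated at any level have equal means within a group, and the weights remove a common value.

The proof truncates at the largest observed value. This leaves the sample unchanged, and what lies beyond that value is accounted for by the last term of (5).

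### 3.3 A closed-form bound

Let $p_{r\ell}$ be the share of randomisation $r$ in the $\ell$-th sample variance, and let $\hat\kappa$ be the largest sample kurtosis:
$$
p_{r\ell}=\frac{(\hat\alpha_{r\ell}-R^{-1}\sum_j\hat\alpha_{j\ell})^2}{(R-1)s_\ell^2},\qquad 
\hat\kappa=R\max_\ell\|p_\ell\|^2\in[1,R].
$$
The plug-in standard error of the slope is $\widehat{\mathrm{se}}=\frac12\|\sum_\ell w_\ell p_\ell\|$. Put
$$
\rho=\sqrt{\frac{\hat\kappa+3}R},\qquad h=\frac{t_0}R+\max_{r,\ell}p_{r\ell},\qquad \eta=2\sqrt\lambda\,\rho+9K\lambda h .
$$

**Proposition 2** (proof in Appendix C). *On every sample with all $s_\ell>0$ and $\eta\le1/4$, we have $I_K\subseteq[\hat\beta-H,\hat\beta+H]$, where*
$$
H=z^*\,\widehat{\mathrm{se}}+W\Bigl\{\tfrac43\,c_K(z^*,\delta_*)\,h+9\eta^2\Bigr\},\qquad 
z^*=z(4Rh/3),\quad\delta_*=\delta(Rh/8).
$$
*For $K=0$, the interval is bounded whenever all $s_\ell>0$ and $\eta<1$.*

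One can therefore report $\hat\beta\pm H$ when $\eta\le1/4$, and $\mathbb R$ otherwise. This takes $O(RL)$ operations, and Theorems 1 and 3 hold for this version too.

### 3.4 Coverage and length for many randomisations

When no tail constant is known, we let the sample kurtosis enlarge it:
$$
\hat I_K=I_{K+\log\hat\kappa}.
$$
This interval contains $I_K$, so it inherits Theorem 1. Write $\operatorname{rad}I=\sup_{b\in I}|b-\hat\beta|$.

**Theorem 3** (proof in Appendix D). *Fix the window, the error distribution and $K\ge0$. Let $R\to\infty$ with $t_0=o(\sqrt R)$. Neither (S) nor (T) is assumed.*

*(a) Suppose that all fourth moments are finite, and let $I$ be $I_K$ or $\hat I_K$. Then*
$$
\liminf\mathbb P(\beta_{\mathcal W}\in I)\ge1-\gamma,\qquad 
\limsup\sqrt R\operatorname{rad}I\le\bar\Phi^{-1}(\gamma/2)\sqrt{v_{\mathcal W}}\quad\text{almost surely}.
$$
*This includes $v_{\mathcal W}=0$. If $v_{\mathcal W}>0$, the coverage converges to $1-\gamma$.*

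*(b) If $(\mathrm M_{K'})$ holds for some finite $K'$, which need not be known, then $\liminf\mathbb P(\beta_{\mathcal W}\in\hat I_K)\ge1-\gamma$.*

*(c) If $\mathbb P(|e_\ell|>t)=O(t^{-q})$ for all $\ell$ and some $q\in(2,4)$, then*
$$
\operatorname{rad}I_K=O_{\mathbb P}(R^{2/q-1}),\qquad \operatorname{rad}\hat I_K=O_{\mathbb P}(R^{2/q-1}\log R).
$$

Take $t_0=1$. The interval $\hat I_0$ then requires no knowledge of the error distribution. Under the hypotheses of [3] it has the same limiting coverage as the intervals there and is, to first order, no longer. It is also asymptotically valid for every regularly varying tail of index $q>2$, and valid at every $R$ under (S).

On the grid family with $1/2<p<3/4$, the interval $I_0$ covers at every $R$ and has length $O_{\mathbb P}(R^{1-2p})$. This is the order of the fluctuations of the sample variances noted in [3].

## 4 Limits on coverage and length

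In this section the window is fixed and $\beta_{\mathcal W}$ is the slope of one rule, so that $w_L>0$. Bootstrap resamples with an undefined slope are discarded. We write $J_R$ for an arbitrary interval computed from $R$ randomisations.

**Proposition 4** (proof in Appendix E).

*(a) For every $R\ge3$ and $\varepsilon\in(0,1)$ there is an error distribution satisfying (S), $(\mathrm M_3)$ and $v_{\mathcal W}>0$ under which the percentile, basic, BCa and jackknife-$t$ intervals all have coverage at most $\varepsilon$.*

*(b) Suppose that $\sup_{b\in J_R}|b-\beta_{\mathcal W}|=O_{\mathbb P}(R^{-1/2})$ for every bounded error distribution. Then there is an error distribution, with finite moments of every order below four, for which $\liminf\mathbb P(\beta_{\mathcal W}\in J_R)=0$.*

*(c) Suppose that $J_R$ has coverage at least $1-\gamma$ for every $R$ and every distribution satisfying $(\mathrm M_{K'})$. Let the errors satisfy $(\mathrm M_K)$ with $K<K'$, and let $\mathbb P(|e_L|>t)\sim Ct^{-q}$ with $C>0$ and $2<q<4$. Then for every $\varepsilon>0$ there is $c>0$ such that*
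$$
\liminf\mathbb P\bigl(\operatorname{length}J_R\ge cR^{2/q-1}\bigr)\ge1-2\gamma-\varepsilon .
$$

Part (a) shows that Theorem 1 needs a new interval, even for uniformly bounded errors. By part (b), no procedure with the usual rate stays valid if the order four in (1) is simply lowered, so a condition of another kind is necessary. Part (c) shows that the order of $\operatorname{rad}I_K$ in Theorem 3(c) cannot be improved when $\gamma<1/2$.

## 5 Conclusions

An empirical convergence exponent admits an interval with guaranteed coverage at every number of randomisations, even when the errors have no fourth moment. If their shape is the same across the window, a finite variance is enough. Otherwise a tail bound suffices, and for asymptotic coverage its constant need not be known. When the fourth moments are finite, these guarantees cost nothing in length to first order.

The constants are explicit but conservative, and we report no simulations. With $L=11$, $\gamma=0.05$ and $R=512$, Proposition 2 shows that $I_0$ is bounded when $\hat\kappa<8.3$. Its closed form applies to Gaussian errors only from about $R=5000$. At such sizes the interval should be expected to be much wider than the jackknife-$t$ interval. We have not treated slopes pooled over several contracts.

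Condition (S) is exact for the calibration families but need not hold for a scrambled net applied to a payoff. A report should therefore state which condition is assumed, together with $K$ and $t_0$. If neither is assumed, it should give $\hat I_0$ and describe its coverage as asymptotic, under the hypotheses of Theorem 3(a) or (b).

## Appendix A. Three inequalities for sums

### A.1 Bounded summands

**Lemma A.1.** *Let $X_1,\dots,X_n$ be independent, with values in $[-1,1]$ and $\mathbb EX_r\le0$. For $z\ge0$,*
$$
\mathbb P\Bigl(\sum_rX_r\ge z\|X\|+\frac{z^2}2+z+2\Bigr)\le\bar\Phi(z).
$$

*Proof.* Put $\varepsilon=\bar\Phi(z)$. We first show that a gamma variable $\Gamma_b$ of shape $b$ and unit scale satisfies
$$
\mathbb P(\Gamma_b>b+z\sqrt b+z^2/2)\le\varepsilon.\tag{6}
$$
We use the signed-root comparison, as in [8]. Let $\zeta(t)=\operatorname{sign}(t)\sqrt{2(e^t-1-t)}$. This is a smooth increasing bijection of $\mathbb R$. It is convex, because $\zeta^3\zeta''=2e^t(\sinh t-t)$.

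The variable $T=\log(\Gamma_b/b)$ has density proportional to $\exp\{-b\zeta(t)^2/2\}$. The density of $\sqrt b\,\zeta(T)$ is therefore the standard normal density times a nonincreasing function, so $\mathbb P(\sqrt b\,\zeta(T)>z)\le\varepsilon$. Let $v=z/\sqrt b$ and $e^t=1+v+v^2/2$. Then $0\le t\le v$, so $\zeta(t)\ge v$, and (6) follows.

Now define
$$
\Pi(\omega)=\prod_j(1+\omega X_j)^+,\qquad A^+=\int_0^1\Pi,\qquad A^-=\int_{-\infty}^0\Pi,\qquad 
g=\min\Bigl\{\varepsilon,(1-\varepsilon)\frac{A^-}{A^+}\Bigr\},
$$
where $A^-$ may be infinite. A subscript $r$ on these quantities means that the $r$-th factor is omitted. Put $\Psi=\sum_rX_rg_rA_r^+$. Each $g_rA_r^+$ is nonnegative, bounded and independent of $X_r$, so $\mathbb E\Psi\le0$. It suffices to prove that $\Psi\ge-\varepsilon$ always, and that $\Psi\ge1-\varepsilon$ on the event in the lemma.

If $X_r\ge0$, then $A_r^+\le A^+$ and $A_r^-\ge A^-$, so $g_r\ge g$. If $X_r\le0$, these inequalities are reversed. Hence
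$$
\Psi\ge g\sum_rX_rA_r^+=g\{\Pi(1)-1\}\ge-\varepsilon .
$$

Suppose now that the event occurs. The function
$$
\frac{v-\log(1+v)}{v^2}=\int_0^1\frac{s\,ds}{1+sv}
$$
decreases on $(-1,\infty)$. Compare its values at $\omega x$ and $-\omega$, as in [6]. For $x\ge-1$ and $0\le\omega<1$ this gives
$$
(1+\omega x)^+\ge\exp\{\omega x+x^2(\omega+\log(1-\omega))\},
$$
and for $\omega\le0$ it gives the reverse inequality.

Fix $r$, and put $b=1+\sum_{j\ne r}X_j^2$ and $y=\sum_{j\ne r}(X_j+X_j^2)$. Since $X_r\le1$ and $\sqrt b\le\|X\|+1$, we have $y\ge b+z\sqrt b+z^2/2$. The product $\Pi_r(\omega)$ is at least $e^{\omega y}(1-\omega)^{b-1}$ on $[0,1)$, and at most this function on $(-\infty,0]$. The substitution $s=y(1-\omega)$ and (6) give
$$
\frac{A_r^-}{A_r^+}\le\frac{\mathbb P(\Gamma_b>y)}{\mathbb P(\Gamma_b\le y)}\le\frac\varepsilon{1-\varepsilon}.
$$
This holds for every $r$, so
$$
\Psi=(1-\varepsilon)\int_{-\infty}^0\sum_rX_r\Pi_r(\omega)\,d\omega .
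$$
On the event, $\max_jX_j>0$. Put $\omega_0=-1/\max_jX_j$. On $(\omega_0,0)$ the integrand is $\Pi'$, whose integral is $1$. Below $\omega_0$ the integrand is nonnegative, because $\Pi_r$ vanishes there whenever $X_r\le0$. Thus $\Psi\ge1-\varepsilon$. ∎

### A.2 Unbounded summands

**Lemma A.2.** *Let $(Z_r,N_r)$, $r\le R$, be independent copies of $(Z_0,N_0)$, where $R\ge2$, $N_0\ge1$ and $|Z_0|\le N_0$. Suppose that, for some $K\ge0$ and all $t>0$,*
$$
\bigl|\mathbb E[Z_0;N_0\le t]\bigr|\le(1+K)\,t\,\{\mathbb P(N_0>t)+R^{-1}\}.\tag{7}
$$
*Let $\gamma_0\in(0,1)$, and let $\delta_0:[1,\infty)\to(0,\gamma_0)$ be nondecreasing. Put $M=\max_{1\le r\le R}N_r$ and $z=\bar\Phi^{-1}\bigl((\gamma_0-\delta_0(M))/2\bigr)$. Then, with probability at least $1-\gamma_0$,*
$$
\Bigl|\sum_{r=1}^RZ_r\Bigr|\le z\|Z\|+c_K(z,\delta_0(M))\,M.\tag{8}
$$

*Proof.* Let $F$ be the distribution function of $N_0$. We break ties with the distributional transform [20],
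$$
U_r=F(N_r-)+V_r\{F(N_r)-F(N_r-)\},
$$
where the $V_r$ are independent uniform variables, independent of the data. Then $U_r$ is uniform and $N_r=F^{-1}(U_r)$ almost surely.

Let $u\in(0,1)$ and $t=F^{-1}(u)$. The number $\mathbb E[Z_0;U_0<u]$ is a convex combination of $\mathbb E[Z_0;N_0<t]$ and $\mathbb E[Z_0;N_0\le t]$. The number $1-u$ is the same combination of $\mathbb P(N_0\ge t)$ and $\mathbb P(N_0>t)$. By (7) and its left limit,
$$
\bigl|\mathbb E[Z_0;U_0<u]\bigr|\le t\nu,\qquad \nu=(1+K)(1-u+R^{-1}).\tag{9}
$$

Put $u_*=\sup\{u\in(0,1):u^R<\delta_0(F^{-1}(u))\}$, which lies in $(0,1)$. The definition of $u_*$ and the monotonicity of $\delta_0\circ F^{-1}$ give
$$
u^R\ge\delta_0(F^{-1}(u))\ge u_*^R\qquad\text{for }u>u_*.\tag{10}
$$

Condition on $\max_{1\le r\le R}U_r=u>u_*$, on the index attaining the maximum, and on the pair with that index. Then $M=t=F^{-1}(u)$ and $z>0$ are fixed. The other $R-1$ pairs are independent, with the distribution of $(Z_0,N_0)$ given $U_0<u$. By (10),
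$$
R(1-u)\le\log u^{-R}\le\log(1/\delta_0(t)),
$$
and therefore
$$
c_K(z,\delta_0(t))\ge z^2/2+z+3+2R\nu.
$$
If $\nu\ge1/2$, this constant exceeds $R$ and (8) holds trivially.

Suppose that $\nu<1/2$. For the other $R-1$ indices put
$$
X_r=Z_r/t,\qquad X_r'=(1-\nu)X_r-\nu,\qquad S=\sum X_r .
$$
Both $X_r$ and $X_r'$ lie in $[-1,1]$. By (9) and $1-\nu\le u$, the conditional mean of $X_r'$ is at most $(1-\nu)\nu/u-\nu\le0$.

If $\sum_rZ_r$ exceeds the right side of (8), then
$$
S>z\|X\|+z^2/2+z+2+2R\nu .
$$
In that case $\sum X_r'\ge S-2R\nu$, because $S\le R$. Also
$$
\|X'\|^2=(1-\nu)^2\|X\|^2-2\nu(1-\nu)S+(R-1)\nu^2\le\|X\|^2,
$$
because $2(1-\nu)S\ge R\nu$. Thus the event of Lemma A.1 occurs for $X'$, and its conditional probability is at most $\bar\Phi(z)$.

The same argument applies to $-Z_r$. By (10), the conditional probability that (8) fails is at most $\gamma_0-\delta_0(t)\le\gamma_0-u_*^R$. Adding $\mathbb P(\max_rU_r\le u_*)=u_*^R$ completes the proof. ∎

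### A.3 A centre for an arbitrary distribution

The next lemma combines comparison with an independent sample, as in [15], with the sign argument of Efron [5].

**Lemma A.3.** *Let $X_1,\dots,X_R$ be independent and identically distributed real variables, let $\lambda>0$, and put*
$$
J=\Bigl\{\theta\in\mathbb R:\Bigl|\sum_r(X_r-\theta)\Bigr|\le2\sqrt\lambda\,\|X-\theta\|\Bigr\}.
$$
*Then $J$ is an interval containing $\bar X$. There is a number $\theta$, depending only on $R$, $\lambda$ and the distribution, with $\mathbb P(\theta\notin J)\le2e^{-\lambda}$. If $X_r\ge0$, one can take $\theta\ge0$.*

*Proof.* If $4\lambda\ge R$, then $J=\mathbb R$ by the Cauchy–Schwarz inequality. Otherwise, squaring shows that $J$ has the endpoints
$$
J_\pm(X)=\bar X\pm k\|X-\bar X\|,\qquad k^2=\frac{4\lambda}{R(R-4\lambda)}.
$$
Let $X'$ be an independent copy of the sample, and put $D=X-X'$. If $J_-(X)>J_+(X')$, the triangle inequality gives $J_-(D)>0$. This means that $\sum_rD_r>2\sqrt\lambda\|D\|$. The $D_r$ are independent and symmetric. Hoeffding's inequality, applied conditionally on their absolute values, bounds the probability of this event by $e^{-2\lambda}$.

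Let $\theta=\inf\{y:\mathbb P(J_+\le y)\ge e^{-\lambda}\}$, which is nonnegative if the $X_r$ are. Then $\mathbb P(J_+<\theta)\le e^{-\lambda}\le\mathbb P(J_+\le\theta)$. By independence,
$$
\mathbb P(J_->\theta)\,\mathbb P(J_+\le\theta)\le e^{-2\lambda}.
$$
Hence $\mathbb P(J_->\theta)\le e^{-\lambda}$. ∎

## Appendix B. Proof of Theorem 1

For a deterministic candidate put $Y_\ell=u_{1\ell}^2$ and $N=\max\{t_0,Y_1,\dots,Y_L\}$. By (2), $|Z_1|\le N$. We look for a candidate with slope $\beta_{\mathcal W}$ and two properties:

1. Each of the $2L$ inequalities in (3) and (4) fails with probability at most $2e^{-\lambda}$.
2. The pair $(Z_1,N)$ satisfies (7). Only $t\ge t_0$ needs checking, since the left side vanishes for smaller $t$.

These properties suffice. By the first, (3) or (4) fails with probability at most $4Le^{-\lambda}=\delta(1)$. By the second, Lemma A.2 applies with $\gamma_0=\gamma-\delta(1)$ and $\delta_0=\delta$. Its quantile is at most $z(M)$, because $\delta(1)\le\delta(M)$. Thus (5) fails with probability at most $\gamma-\delta(1)$.

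**Under (T).** Take $\mu_\ell=\alpha_\ell$ and $\tau_\ell=\sigma_\ell$, so that $Y_\ell=\xi_\ell^2$ and $\mathbb EZ_1=0$. For $t\ge t_0$,
$$
\mathbb E[Y_\ell;N>t]\le t\,\mathbb P(N>t)+\mathbb E(Y_\ell-t)^+\le(1+K)\,t\,\{\mathbb P(N>t)+R^{-1}\}.
$$
Since $\mathbb E[Z_1;N\le t]=-\sum_\ell a_\ell\mathbb E[Y_\ell;N>t]$, property 2 follows from (2).

The same bound for a single index proves (7) for the pair $(Y_\ell-1,\max\{t_0,Y_\ell\})$. It also proves (7) for $(\xi_\ell,\max\{\sqrt{t_0},|\xi_\ell|\})$, because
$$
\mathbb E[|\xi_\ell|;|\xi_\ell|>t]\le t^{-1}\mathbb E[Y_\ell;Y_\ell>t^2].
$$
Apply Lemma A.2 to these pairs with $\gamma_0=2e^{-\lambda}$ and $\delta_0\equiv e^{-\lambda}$. From $\bar\Phi(z)\le\frac12e^{-z^2/2}$ we get $z\le\sqrt{2\lambda}$. Since $\lambda\ge3$ and $K\ge1$,
$$
c_K(z,e^{-\lambda})\le\lambda+\sqrt{2\lambda}+3+2(1+K)(1+\lambda)\le3\lambda+\tfrac{16}3K\lambda\le9K\lambda .
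$$
This proves property 1.

**Under (S).** Let $\theta_\ell$ be the number given by Lemma A.3 for $\xi_\ell$. Let $\vartheta_\ell\ge0$ be the number it gives for $(\xi_\ell-\theta_\ell)^2$. Both are constant within each group. Suppose first that all $\vartheta_\ell>0$, and take
$$
\mu_\ell=\alpha_\ell+\sigma_\ell\theta_\ell,\qquad \tau_\ell=\sigma_\ell\sqrt{\vartheta_\ell}.
$$
The weights sum to zero in each group, so the slope of this candidate is $\beta_{\mathcal W}$. Property 1 follows from Lemma A.3 by rescaling.

The $Y_\ell$ have a common distribution within each group. Hence $Z^{(t)}=\sum_\ell a_\ell\min\{Y_\ell,t\}$ has mean zero for every $t$. It equals $Z_1$ on $\{N\le t\}$, and $|Z^{(t)}|\le t$ by (2). Therefore
$$
\bigl|\mathbb E[Z_1;N\le t]\bigr|=\bigl|\mathbb E[Z^{(t)};N>t]\bigr|\le t\,\mathbb P(N>t),
$$
which proves property 2.

If some $\vartheta_\ell$ are zero, replace them by $\varepsilon>0$. The slope, property 2 and the bound for (3) still hold. Consider such an $\ell$ on a sample with $s_\ell>0$. The interval $J$ formed from the values $(\xi_{r\ell}-\theta_\ell)^2$ contains their positive average. If it contains $0$, it therefore contains all sufficiently small $\varepsilon$. The probability that $s_\ell>0$ and (4) fails thus has upper limit at most $2e^{-\lambda}$ as $\varepsilon\downarrow0$. Since $I_K=\mathbb R$ when some $s_\ell=0$, letting $\varepsilon\downarrow0$ gives the result. ∎

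## Appendix C. Proof of Proposition 2

Fix an accepted candidate with slope $b$. Since $\sum_rp_{r\ell}=1$,
$$
\|1+Rp_\ell\|\le R\rho,\qquad \rho\ge2/\sqrt R,\qquad h\ge2/R.
$$

Consider one index $\ell$ and suppress it, except in $M_\ell$. Put $Y=u^2$, $m=\bar Y-\bar u^2$ and $G=\max\{1,\bar Y\}$. Then $m=(R-1)s^2/(R\tau^2)$, and
$$
u_r=\bar u+\sqrt{Rm}\,d_r\qquad\text{with }d_r^2=p_r .
$$
The Cauchy–Schwarz inequality gives $Y_r\le\bar Y(1+Rp_r)$. Hence $M_\ell\le GRh$. Since $|Y_r-1|\le\max\{1,Y_r\}$, it also gives $\|Y-1\|\le GR\rho$. Tests (4) and (3) now yield
$$
|\bar Y-1|\le G\eta,\qquad 
|\bar u|\le2\sqrt{\lambda\bar Y/R}+9K\lambda\sqrt{Gh/R}\le\eta\sqrt{G/2}.\tag{11}
$$

If $K=0$ and $\eta<1$, then (11) gives $1-\eta\le\bar Y\le(1-\eta)^{-1}$ and $\bar u^2\le\bar Y/4$. So $m$ is bounded away from zero and infinity, uniformly over accepted candidates. The last claim of the proposition follows from the identity
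$$
\hat\beta-b=W\sum_\ell a_\ell\log m_\ell.\tag{12}
$$

Now let $K\ge0$ and $\eta\le1/4$. By (11),
$$
G\le\tfrac43,\qquad \bar u^2\le\tfrac23\eta^2\le\tfrac16\eta,\qquad |m-1|\le\tfrac32\eta\le\tfrac38 .
$$
For $|v|\le1/2$ we have $0\le v-\log(1+v)\le v^2$. Hence
$$
0\le\bar Y-1-\log m\le\bar u^2+(m-1)^2\le3\eta^2.
$$
Together with (2) and (12), this gives
$$
|\hat\beta-b|\le W(|\bar Z|+3\eta^2).\tag{13}
$$

Next, $Y-Rp=(m-1)Rp+2\bar u\sqrt{Rm}\,d+\bar u^2$. Using $\sqrt R\le R\rho/2$, $\|d\|=1$ and $m\le4/3$, we get
$$
\|Y-Rp\|\le\bigl(\tfrac32+1+\tfrac1{12}\bigr)R\rho\eta\le3R\rho\eta .
$$
Since $\sum_\ell|a_\ell|=2$, it follows that $\|Z\|/R\le\widehat{\mathrm{se}}/W+6\rho\eta$.

For all $r$ and $\ell$ we have $Rm_\ell p_{r\ell}=(u_{r\ell}-\bar u_\ell)^2\le4M$ and $m_\ell\ge5/8$. Also $t_0\le M$. Thus $Rh/8\le M\le4Rh/3$, so $z(M)\le z^*$ and $\delta(M)\ge\delta_*$.

Finally, $z^*\le\bar\Phi^{-1}(\gamma/4)\le2\sqrt\lambda$, so $z^*\rho\le\eta$. Test (5) gives
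$$
|\bar Z|\le z^*\widehat{\mathrm{se}}/W+6\eta^2+\tfrac43c_K(z^*,\delta_*)h.
$$
Substitution in (13) proves $|\hat\beta-b|\le H$. ∎

## Appendix D. Proof of Theorem 3

By the strong law, $s_\ell\to\sigma_\ell>0$ almost surely.

**(a)** Consider the candidate $(\alpha_\ell,\sigma_\ell)$. The summands in each of (3), (4) and (5) are independent and identically distributed, centred and square integrable. For such summands $y_r$, either $y_r=0$ almost surely or $\sum_ry_r/\|y\|$ converges in distribution to $\mathcal N(0,1)$. Since $\lambda\to\infty$, tests (3) and (4) pass with probability tending to one. Since $z(M)\ge\bar\Phi^{-1}(\gamma/2)$, test (5) passes with probability at least $1-\gamma-o(1)$. This proves the coverage bound for $I_K$, and hence for $\hat I_K$.

By the strong law, $\hat\kappa$ has a finite limit and $R\,\widehat{\mathrm{se}}^2\to v_{\mathcal W}$. Finite fourth moments also give $\max_r\xi_{r\ell}^2=o(\sqrt R)$, so $\sqrt R\,h\to0$. All these limits hold almost surely. It follows that
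$$
z^*\to\bar\Phi^{-1}(\gamma/2),\qquad \sqrt R\,h\log(1/\delta_*)\to0,\qquad \eta=O(R^{-1/2}\log R).
$$
These statements remain true with $K+\log\hat\kappa$ in place of $K$. Proposition 2 therefore applies eventually, and $\sqrt R\,H\to\bar\Phi^{-1}(\gamma/2)\sqrt{v_{\mathcal W}}$. If $v_{\mathcal W}>0$, this limit and (1) bound the upper limit of the coverage by $1-\gamma$.

**(b)** We may assume $K'\ge1$. By (a), we may also assume that $\mathbb E\xi_\ell^4=\infty$ for some $\ell$. Then, almost surely,
$$
\Bigl\{R^{-1}\sum_r(\xi_{r\ell}-\bar\xi_\ell)^4\Bigr\}^{1/4}\ge\Bigl\{R^{-1}\sum_r\xi_{r\ell}^4\Bigr\}^{1/4}-|\bar\xi_\ell|\to\infty .
$$
Thus $\hat\kappa\to\infty$, and eventually $\hat I_K\supseteq I_{K'}$. Theorem 1 applies to $I_{K'}$.

**(c)** For fixed $A\ge1$, the tail bound gives
$$
\mathbb P\bigl(\max_r|\xi_{r\ell}|>AR^{1/q}\bigr)=O(A^{-q}),\qquad 
R\,\mathbb E\bigl[\xi_\ell^4;|\xi_\ell|\le AR^{1/q}\bigr]=O(A^{4-q}R^{4/q}).
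$$
Hence $\sum_r\xi_{r\ell}^4=O_{\mathbb P}(R^{4/q})$, and so $\rho=O_{\mathbb P}(R^{2/q-1})$.

We have $\widehat{\mathrm{se}}\le2W\rho$ and $h\le\rho+t_0/R=O(\rho)$. Also
$$
h\log(1/\delta_*)\le h\log(4/\gamma)+8/\sqrt R=O(\rho).
$$
For both intervals the tail parameter is at most $K+\log R$. Thus $\eta=O(\rho\log^2R)\to0$ in probability, and $\eta^2=o_{\mathbb P}(\rho)$. Since $z^*$ is bounded, Proposition 2 gives $H=O_{\mathbb P}(\rho)$ for $I_K$ and $H=O_{\mathbb P}(\rho\log R)$ for $\hat I_K$. ∎

## Appendix E. Proof of Proposition 4

In each construction the integral is zero.

**(a)** Let $U$ be uniform on $[0,1)$, let $\varsigma$ be an independent symmetric sign, and write $\{\cdot\}$ for the fractional part. Put
$$
e_\ell=n_\ell^{-1}\varsigma\,2^U\quad(\ell<L),\qquad e_L=n_L^{-1}\varsigma\,2^{\{U+\varepsilon/R\}}.
$$
Then (S) holds and $\beta_{\mathcal W}=-1$. The bound $\xi_\ell^2\le4$ gives $(\mathrm M_3)$. The variable $\sum_\ell w_\ell\xi_\ell^2=w_L(\xi_L^2-\xi_1^2)$ is not constant, so $v_{\mathcal W}>0$.

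With probability at least $1-\varepsilon$, all $R$ values of $U$ are below $1-\varepsilon/R$. Then $n_Le_L=2^{\varepsilon/R}n_1e_1$ in every randomisation. The full sample, and every resample or jackknife sample with a defined slope, give the slope $-1+w_L(\varepsilon/R)\log2$. Each of the four intervals reduces to this point and misses $-1$.

**(b)** We iterate the perturbation of [1]. For integers $R_1\ge3$ and $R_{j+1}\ge2R_j$, to be chosen, put
$$
d_j=R_j^{-1/2}\log R_j,\qquad \pi_j=(R_j\log R_j)^{-1}.
$$
Let $B_j$ be independent Bernoulli variables with means $\pi_j$, and let $\varsigma$ be an independent symmetric sign. For $0\le j\le\infty$, let $P_j$ be the distribution of
$$
e_\ell=\varsigma\quad(\ell<L),\qquad e_L=\varsigma\Bigl(1+\sum_{i\le j}d_iB_i/\pi_i\Bigr)^{1/2}.
$$
Its slope is $\beta_j=\frac12w_L\log(1+\sum_{i\le j}d_i)$.

The distribution $P_{j-1}$ is bounded and does not depend on $R_j$. By hypothesis, we can choose $R_j$ so large that $d_j\le2^{-j}$ and
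$$
P_{j-1}\bigl(\sup J_{R_j}\ge\beta_{j-1}+w_Ld_j/4\bigr)\le1/j .
$$
Since $\sum_id_i\le1$, we have $\beta_\infty\ge\beta_{j-1}+w_Ld_j/4$. Samples of size $R_j$ from $P_{j-1}$ and $P_\infty$ can be coupled to differ with probability at most $R_j\sum_{i\ge j}\pi_i\le2/\log R_j$. Hence
$$
P_\infty(\beta_\infty\in J_{R_j})\le1/j+2/\log R_j\to0.
$$
For $1\le s<2$, the $L^s$ norm of $d_jB_j/\pi_j$ is $R_j^{1/2-1/s}(\log R_j)^{2-1/s}$. These norms are summable, so $\mathbb E|e_L|^{2s}<\infty$ under $P_\infty$.

**(c)** Write $\xi=\xi_L$ and $E=\{\xi^2>t\}$. Take $t=AR^{2/q}$, with $A\ge1$ so large that $R\,\mathbb P(E)\le\varepsilon$ for all large $R$. Let $\xi'$ equal $\xi$ outside $E$ and the constant $\mu=\mathbb E[\xi\mid E]$ on $E$. Then $\mathbb E\xi'=0$, and $\vartheta=\mathbb E\xi'^2$ tends to one. Moreover,
$$
1-\vartheta=\mathbb P(E)\operatorname{Var}(\xi\mid E)\ge\mathbb P(E)\operatorname{Var}(|\xi|\mid E)\ge c_1R^{2/q-1}
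$$
for some $c_1>0$ and all large $R$. The last step holds because $|\xi|/\sqrt t$, given $E$, converges in distribution to a nondegenerate Pareto variable.

Condition $(\mathrm M_K)$ states that $\mathbb E[\xi^2\mid\xi^2>s]\le(1+K)s$ for $s\ge1$, whenever the event has positive probability. The same bound holds for $\xi'$:

- If $s\ge t$, the conditional mean is $\mu^2\le\mathbb E[\xi^2\mid E]\le(1+K)t$.
- If $s<t$ and $\mu^2>s$, the conditioning event is unchanged, and Jensen's inequality applies on $E$.
- If $s<t$ and $\mu^2\le s$, the event becomes $\{s<\xi^2\le t\}$, which cannot raise the conditional mean.

At thresholds below one the conditional mean of $\xi'^2$ is at most $1+K$. Hence $\xi'/\sqrt\vartheta$ satisfies the mean-excess bound with constant $(1+K)/\vartheta-1$, which is at most $K'$ for large $R$.

Replace $e_L$ by $\sigma_L\xi'$ and keep the other errors. The slope falls by $-\frac12w_L\log\vartheta\ge\frac12w_Lc_1R^{2/q-1}$. The two samples of size $R$ coincide with probability at least $1-\varepsilon$, and both distributions satisfy $(\mathrm M_{K'})$. Under the original distribution, $J_R$ therefore contains both slopes with probability at least $1-2\gamma-\varepsilon$. ∎
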